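# EXACT EXPONENTIALIZATION OF LATENT VARIABLE MODELS AND ITS COST IN THE STOCHASTIC APPROXIMATION EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Approximation EM (SAEM) algorithm is designed for complete likelihoods in the curved exponential family. Other models are commonly "exponentialized" by turning their parameter into a Gaussian latent variable. Debavelaere and Allassonnière showed that this biases the estimate, and observed that reducing the bias slows the algorithm down. In this paper, we prove that the bias can be removed entirely. A continuous model with $m$ parameters is exactly a marginal of a curved exponential family if and only if its support does not depend on the parameter. A sufficient statistic of dimension $m+1$ is always enough, and this dimension is optimal. We then determine the cost in speed. For $n$ observations of a smooth model and polynomial exponents of degree $2p$, the least missing information that has to be added is of order $n^{1/p}$. From degree four on, it is therefore negligible compared with the information in the sample. For degree two, we find the optimal leading constant. Finally, we give an explicit SAEM algorithm, with a closed-form maximization step, which converges to the critical points of the initial likelihood.

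**Mathematics Subject Classification.** 62F10, 62B05, 62L20.

*Keywords and phrases:* Expectation maximization, curved exponential family, data augmentation, missing information, Gaussian mixtures.

## 1. INTRODUCTION

Mixed effects models, and hierarchical models in general, describe an observation $y$ with the help of a latent variable $z$. The parameter $\psi\in\mathbb R^m$ is estimated by maximizing the incomplete likelihood
$$g(y,\psi)=\int f(y,z,\psi)\,\mu(dz),$$
where only the complete likelihood $f$ is explicit. The Expectation Maximization (EM) algorithm [8] and its Stochastic Approximation version (SAEM) [7, 14] are standard tools for this task.

The classical theory of the SAEM algorithm, like that of the online and mini-batch EM algorithms [5, 16], assumes a curved exponential model:
$$f(y,z,\psi)=\exp\big(-\Psi(\psi)+\langle S(y,z),\Phi(\psi)\rangle\big).\tag{1.1}$$
This form is also what lets the algorithm store all past simulations in one vector. A single fixed effect entering a regression function nonlinearly can destroy it.

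Kuhn and Lavielle [15] proposed to restore it by replacing $\psi$ with a latent Gaussian vector of fixed variance $\sigma^2$, whose mean is then estimated. Debavelaere and Allassonnière [6] proved that this exponentialization moves the maximum of the likelihood, and bounded the error by a power of $\sigma$. They also observed that the algorithm stalls for small $\sigma$, and concluded that accuracy has to be balanced against speed.

Several ways around the problem have been studied. Baey et al. [2] replace the SAEM algorithm by a preconditioned stochastic gradient. Other methods let an artificial variance tend to zero [1, 12], or accept augmentations which are exact only in that limit [25]. Exact Gaussian augmentations are known for particular likelihoods, such as the logistic one [22], variance-mean mixtures [21], and completely monotone functions of a quadratic form [10]. For one parameter, the Bernoulli factory of Keane and O'Brien [13] simulates continuous models with two outcomes from a sequentially stopped binomial experiment, which is curved exponential. To our knowledge, it has not been determined which models can be given the form (1.1) without changing their likelihood, nor how the resulting loss of speed depends on the sample size.

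In this paper, we answer both questions. The main idea is to treat the artificial variance as a latent variable too. We first show that the only obstruction is a support depending on the parameter (Theorem 3.1), and give an explicit sampler for smooth models. We then measure the missing information added by the new latent variables, and prove matching upper and lower bounds (Theorems 4.1 and 4.2). They show that a sufficient statistic whose dimension depends only on $m$ gives zero bias together with a slowdown which vanishes in large samples. For Gaussian exponentializations, we obtain the optimal leading constant (Theorem 4.5). Finally, we prove that the resulting SAEM algorithm converges to the critical points of the initial likelihood (Theorem 5.1), in a setting which includes the example of [6].

## 2. THE SAEM ALGORITHM AND THE EXPONENTIALIZATION OF A MODEL

We write $w=(y,z)\in W$ for the complete data and $\ell=\log g(y,\cdot)$. The norm $\|D^ju\|$ is the norm of the $j$-th derivative as a multilinear form. The density at $a$ of the Gaussian law with mean $\psi$ and covariance $\omega I$ is $\mathcal N(a;\psi,\omega)$, and
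$$P_\omega u(\psi)=\int u(a)\,\mathcal N(a;\psi,\omega)\,da.$$
Constants denoted by $C$ may change from line to line.

### 2.1. EM and SAEM algorithms

Let $\pi_\psi$ be the conditional law of $z$ given $y$. One EM iteration replaces $\psi$ by a maximizer of
$$Q(\psi'|\psi)=\int\log f(y,z,\psi')\,\pi_\psi(dz).$$
Under (1.1), iteration $k$ of the SAEM algorithm draws $z_k\sim\pi_{\psi_{k-1}}$ and sets $\bar S_k=\bar S_{k-1}+\gamma_k(S(y,z_k)-\bar S_{k-1})$. It then takes for $\psi_k$ a maximizer of $-\Psi+\langle\bar S_k,\Phi\rangle$. The steps are deterministic and satisfy:

**(S)** $\ 0\le\gamma_k\le1$, $\ \sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

### 2.2. Exact exponentialization

The process of [15] replaces $f(w,\psi)$ by $f(w,a)\mathcal N(a;\psi,\sigma^2)$, with $a$ latent. The incomplete likelihood becomes $P_{\sigma^2}g$, which explains the bias. We ask instead that the law of $w$ be unchanged.

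**Definition 2.1.** Let $\Psi:\mathbb R^m\to\mathbb R$ and $\Phi:\mathbb R^m\to\mathbb R^d$ be continuous. A positive measure $\nu$ on $\mathbb R^d$ *represents* a function $h$ if
$$h(\psi)=\int\exp\big(-\Psi(\psi)+\langle s,\Phi(\psi)\rangle\big)\,\nu(ds)\qquad\text{for all }\psi\in\mathbb R^m.$$
An *exact exponentialization of order $d$* of the model consists of one pair $(\Psi,\Phi)$ and of a measurable kernel $\nu(w,ds)$ which represents $f(w,\cdot)$ for every $w$.

The pair $(w,s)$ then follows a model of the form (1.1), whose reference measure includes $\nu(w,ds)$. Its marginal in $w$ is the initial model. In particular, $g$ is unchanged.

If $\nu$ represents $h=e^u$, we set
$$\rho_\psi(s)=\exp\big(-\Psi(\psi)+\langle s,\Phi(\psi)\rangle-u(\psi)\big),\qquad\nu_\psi=\rho_\psi\,\nu.$$
The probability $\nu_\psi$ is the conditional law of the new latent variable $S$, and $\mathbb E_\psi$ denotes the corresponding expectation.

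All our constructions have $\Psi=0$. In that case we have a *product rule*. If $\nu$ and $\nu'$ represent $h$ and $h'$ for the same $\Phi$, then $\nu*\nu'$ represents $hh'$, and $(\nu*\nu')_\psi=\nu_\psi*\nu'_\psi$.

### 2.3. The Gaussian case

We call a representation *Gaussian* if $s=(x,t)\in\mathbb R^m\times[0,\infty)$ and the integrand is
$$e_\psi(x,t)=\exp\big(\langle x,\psi\rangle-t|\psi|^2/2\big).$$
Its order is $m+1$, and we write $S=(X,T)$. Since
$$\mathcal N(a;\psi,\omega)=\mathcal N(a;0,\omega)\,e_\psi(a/\omega,1/\omega),\tag{2.1}$$
the variable $T$ plays the role of $1/\sigma^2$.

**Lemma 2.2.** *Let $\nu$ be a Gaussian representation of $h=e^u$, and let $U=X-T\psi$.*

- *If $T$ is bounded, then $h$ extends to an entire function on $\mathbb C^m$.*
- *If $\psi\mapsto\int(1+t)^qe_\psi\,d\nu$ is locally bounded, then $h\in C^j$ for every integer $j<2q$. If moreover $q>1$, then*
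$$\mathbb E_\psi U=\nabla u(\psi),\qquad\operatorname{Cov}_\psi U=\nabla^2u(\psi)+(\mathbb E_\psi T)\,I.\tag{2.2}$$

**Remark 2.3.** Logistic and Cauchy likelihoods have complex poles. For such models, no deterministic variance gives an exact Gaussian exponentialization, however the rest of the model is modified. The second point parallels the relation between smoothness and running time for Bernoulli factories [18].

*Proof.* If $T$ is bounded, then $\int e^{\langle x,\psi\rangle}d\nu<\infty$ for every real $\psi$. The integral defining $h$ is then locally dominated on $\mathbb C^m$. It is thus entire, and can be differentiated under the integral sign.

In general, this applies to the restriction of $\nu$ to each set $E_l=\{4^l\le1+t<4^{l+1}\}$. Let $(\mathbf e_i)$ be the canonical basis. On $E_l$,
$$e_{\psi\pm2^{-l}\mathbf e_i}\ge e^{-2}\exp\big(\pm2^{-l}(x-t\psi)_i\big)\,e_\psi.$$
Hence, on $E_l$,
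$$\|D^je_\psi\|\le C\big(|x-t\psi|+\sqrt t\big)^je_\psi\le C\,2^{lj}\sum_{i,\pm}e_{\psi\pm2^{-l}\mathbf e_i}.$$
The integral of the right-hand side over $E_l$ is $O(2^{l(j-2q)})$, locally uniformly in $\psi$. For $j<2q$, we can therefore sum over $l$ and differentiate $j$ times under the integral. The cases $j=1,2$ give (2.2). $\square$

When the lemma applies to $g$ with $q>1$, the EM iteration of the exponentialized model is
$$\psi\longmapsto\frac{\mathbb E_\psi[X|y]}{\mathbb E_\psi[T|y]}=\psi+\frac{\nabla\ell(\psi)}{\mathbb E_\psi[T|y]}.\tag{2.3}$$
Exactness thus requires $T$ to be unbounded in general, while the speed only depends on its mean. These two requirements are compatible once $T$ is random.

## 3. EXISTENCE OF AN EXACT EXPONENTIALIZATION

In this section, we first characterize the models which have an exact exponentialization. We then give, for smooth models, a construction which can be simulated.

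### 3.1. Models which can be exponentialized

**Theorem 3.1.** *Let $W$ be a $\sigma$-compact metric space and let $f$ be continuous on $W\times\mathbb R^m$. The following are equivalent.*

1. *The model has an exact exponentialization of some order.*
2. *The set $\{w:f(w,\psi)>0\}$ does not depend on $\psi$.*
3. *There is a $C^\infty$ diffeomorphism $\varphi$ of $\mathbb R^m$ such that the model $f(w,\varphi(\cdot))$ has an exact Gaussian exponentialization.*

*Under these conditions, $\varphi$ can be taken equal to the identity if and only if each nonzero $f(w,\cdot)$ is bounded below by $e^{-c(1+|\psi|^2)}$ for some $c=c(w)>0$.*

*Moreover, for every $m$, there is a positive $C^\infty$ model with no exact exponentialization of order less than $m+1$.*

**Remark 3.2.** By the product rule, the same order $m+1$ serves for independent samples of any size. This does not contradict the Pitman–Koopman–Darmois theorem, because $(X,T)$ is latent and is not a function of the sample.

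The change of parameter is provided by the following lemma.

**Lemma 3.3.** *Let $R_0=0$, and let $R_i\ge i+2$ and $R_{i+1}\ge2R_i$ for $i\ge1$. Set $\varepsilon_0=1$ and $\varepsilon_i=(i+2)/R_i$ for $i\ge1$. Then*
$$\varphi(\xi)=\sum_{l\ge1}\frac{\xi}{\sqrt{R_l^2+|\xi|^2}}$$
*is a $C^\infty$ diffeomorphism of $\mathbb R^m$. For $R_i\le|\xi|<R_{i+1}$ and $j\ge1$, it satisfies $|\varphi(\xi)|\le i+2$ and $\|D^j\varphi(\xi)\|\le C_j\varepsilon_i$.*

*Proof.* On this shell, the first $i$ terms have norm at most $1$ each. The others contribute at most $\sum_{l>i}R_{i+1}/R_l\le2$.

Each term is smooth and homogeneous of degree $0$ in $(\xi,R_l)\neq0$. Its $j$-th derivative is thus bounded by $C_j/\max(R_l,|\xi|)$. Summing gives the smoothness of $\varphi$ and the bound on $D^j\varphi$.

Finally, $\varphi$ is radial, its modulus increases from $0$ to $\infty$, and its Jacobian is a sum of positive definite matrices. $\square$

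*Proof of Theorem 3.1.* A represented function is positive everywhere unless $\nu=0$, so 1 implies 2. Composing $\Phi$ with $\varphi^{-1}$ shows that 3 implies 1. We now assume 2, and take $\nu(w,\cdot)=0$ outside the common support $W_+$.

**First step: Functions bounded below by a Gaussian.** The lower bound is necessary, as one sees by restricting $\nu$ to a bounded set of positive mass. For the converse, we use an exhaustion in the spirit of [13].

Let $\mathcal G$ be the countable set of finite sums $\sum_lc_l\mathcal N(a_l;\cdot,\omega)$ with rational $c_l\ge0$, $a_l$ and $\omega>0$. Let $h$ be continuous with $h\ge e^{-c(1+|\psi|^2)}$, and let $i\ge1$. We claim that some $G\in\mathcal G$ satisfies
$$G\le\tfrac34h\ \text{ on }\mathbb R^m,\qquad G\ge\tfrac12h\ \text{ on }\{|\psi|\le i\}.\tag{3.1}$$

Take $\chi$ continuous and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on this ball. Set $k=\frac58\chi h$, and consider the norm $\sup_\psi e^{c|\psi|^2}|\cdot|$. As $\omega\to0$, $P_\omega k$ tends to $k$ in this norm. Indeed, the convergence is uniform, and $P_\omega k\le C\omega^{-m/2}e^{-|\psi|^2/(8\omega)}$ outside a fixed ball.

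For rational $\omega<1/(2c)$, the map $a\mapsto\mathcal N(a;\cdot,\omega)$ is continuous for the same norm. Hence $P_\omega k$ is a limit of Riemann sums, and of elements of $\mathcal G$. We can thus find $G\in\mathcal G$ with $|G-k|\le h/8$, which gives (3.1).

Enumerate $\mathcal G$ and set $h_0=f(w,\cdot)$. Let $G_i$ be the first element satisfying (3.1) for $h_{i-1}$, and let $h_i=h_{i-1}-G_i$. Since $h_i\ge h_{i-1}/4$, the induction can be continued. Since $h_i\le h_{i-1}/2$ on $\{|\psi|\le i\}$, we obtain $f(w,\cdot)=\sum_iG_i$. By (2.1), this is a Gaussian representation. It is measurable in $w$, because (3.1) can be tested at rational points.

**Second step: Change of parameter.** The open set $W_+$ is an increasing union of compact sets $W_i$. In Lemma 3.3, choose $R_i$ larger than the maximum of $|\log f|$ on $W_i\times\{|\psi|\le i+2\}$. For $w\in W_l$ and $|\xi|\ge R_l$, this gives $|\log f(w,\varphi(\xi))|\le|\xi|$. The first step then applies, and 3 follows.

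**Third step: Optimality of the order.** Let $\chi\ge0$ be smooth, compactly supported and nonzero. On $W=\{0,\dots,m+1\}$, take probabilities proportional to
$$1,\ e^{\psi_1},\ \dots,\ e^{\psi_m},\ 1+\chi(\psi).$$
Suppose that this model has an exact exponentialization of order $m$. Smaller orders reduce to this case by adding zero coordinates. Then $f(j,\cdot)=e^{-\Psi}\,\mathcal L_j\circ\Phi$, where the $\mathcal L_j$ are Laplace transforms.

The ratios of the probabilities determine $\psi$, so $\Phi$ is injective. By invariance of domain, $\Phi$ is an open map. The $\mathcal L_j$ are finite, and hence real analytic, on the connected open set $\Phi(\mathbb R^m)$. Now $\mathcal L_{m+1}=\mathcal L_0$ on the nonempty open set $\Phi(\mathbb R^m\setminus\operatorname{supp}\chi)$. The equality extends to $\Phi(\mathbb R^m)$, which forces $\chi=0$, a contradiction. $\square$

### 3.2. Heuristics

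The proof above gives no control on $T$. To obtain one, we return to the process of [15]. Making it exact would require inverting the heat operator $P_{\sigma^2}$, which is possible only for entire functions. If the variance is instead exponentially distributed with mean $\sigma^2$, the inverse is the differential operator
$$A=I-\frac{\sigma^2}2\Delta.$$
This is the classical deconvolution formula for Laplace noise [24]. For a Gamma variance of shape $r$, the inverse is $A^r$, and the precision has finite moments of all orders less than $r$.

The function $A^rf$ may be negative, so it cannot serve as a likelihood. We therefore deconvolve $\log f$, to which a constant can be added freely, and recover the exponential with a Poisson process. This use of a Poisson process comes from the Poisson estimator (see [3]). It was combined with Pólya–Gamma variables for sigmoidal Cox processes in [9].

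### 3.3. Explicit construction for smooth models

Let $\Gamma_r$ be the Gamma density with shape $r$ and scale $\sigma^2$.

**Proposition 3.4.** *Let $r\ge3$ be an integer and let $\sigma>0$. Let $u\in C^{2r}$ have derivatives of orders $0,\dots,2r$ of polynomial growth, and let $M$ be a constant such that $M+A^ru\ge0$. Let $(a_i,\omega_i)$ be the points of a Poisson process with intensity*
$$\lambda_\psi(a,\omega)=\big(M+A^ru(a)\big)\,\mathcal N(a;\psi,\omega)\,\Gamma_r(\omega).$$
*Then $e^u$ has a Gaussian representation for which $\nu_\psi$ is the law of*
$$X=\sum_i\frac{a_i}{\omega_i},\qquad T=\sum_i\frac1{\omega_i}.$$
*Moreover,*
$$\mathbb E_\psi T=\frac{M+Au(\psi)}{(r-1)\sigma^2},\qquad\operatorname{Var}_\psi T=\frac{M+A^2u(\psi)}{(r-1)(r-2)\sigma^4}.\tag{3.2}$$

**Remark 3.5.** When $|A^ru|\le M$, the simulation is elementary. Draw a Poisson number, of mean $2M$, of variances $\omega_i\sim\Gamma_r$ and of noisy copies $a_i\sim\mathcal N(\psi,\omega_iI)$ of the parameter. Keep each pair with probability $\frac12+A^ru(a_i)/(2M)$. The result is exact for every $\sigma$.

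*Proof.* Let $Jv=\int_0^\infty P_\omega v\,\Gamma_1(\omega)\,d\omega$. By the semigroup property, $J^kv=\int_0^\infty P_\omega v\,\Gamma_k(\omega)\,d\omega$. If $v\in C^2$ and its derivatives have polynomial growth, the heat equation gives
$$JAv=-\int_0^\infty\partial_\omega\big(e^{-\omega/\sigma^2}P_\omega v\big)\,d\omega=v.$$
Hence $J^kA^ru=A^{r-k}u$ for $k\le r$. In particular, $\lambda_\psi$ has total mass $M+u(\psi)$.

By (2.1), $\lambda_\psi(a,\omega)=e_\psi(a/\omega,1/\omega)\lambda_0(a,\omega)$. The law of the process with parameter $\psi$ therefore has, with respect to the law with parameter $0$, the density
$$e^{u(0)-u(\psi)}\prod_ie_\psi(a_i/\omega_i,1/\omega_i)=e^{u(0)-u(\psi)}e_\psi(X,T).$$
It suffices to take for $\nu$ the law of $(X,T)$ at $\psi=0$, multiplied by $e^{u(0)}$.

By Campbell's formulas, the mean and the variance of $T$ are $\int\omega^{-1}\lambda_\psi$ and $\int\omega^{-2}\lambda_\psi$. The identity $\omega^{-1}\Gamma_r=\Gamma_{r-1}/((r-1)\sigma^2)$ gives (3.2). $\square$

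Gaussian representations are far from unique (see [20]). We use this freedom to make the mean precision constant.

**Corollary 3.6.** *Let $u\in C^8$ be bounded together with its derivatives up to order $8$, and let $M\ge\|A^4u\|_\infty$. Then $e^u$ has a Gaussian representation such that, for all $\psi$,*
$$\mathbb E_\psi T=2M/\sigma^2,\qquad\operatorname{Var}_\psi T\le2M/\sigma^4.$$

*Proof.* Since $J$ is a contraction for the supremum norm, $|A^ju|\le M$ for $j\le4$. Write $e^u=e^{-2u}e^{3u}$. Apply Proposition 3.4 to $-2u$ with $r=3$ and constant $2M$, and to $3u$ with $r=4$ and constant $3M$. By the product rule,
$$\sigma^2\,\mathbb E_\psi T=(M-Au)+(M+Au)=2M,$$
$$\sigma^4\operatorname{Var}_\psi T=(M-A^2u)+\tfrac12(M+A^2u)\le2M.\qquad\square$$

These constructions, and those below, are given by explicit formulas. Applied to $u=\log f(w,\cdot)$ with constants depending measurably on $w$, they define measurable kernels.

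## 4. INFORMATION ADDED BY THE EXPONENTIALIZATION

Additional latent variables slow the EM algorithm down. In this section, we determine how small this effect can be made.

### 4.1. Effect on the EM algorithm

For a representation of $e^u$, with $u,\Psi,\Phi$ of class $C^1$, we set
$$\mathcal K(\psi,\psi')=\mathrm{KL}(\nu_\psi\,\|\,\nu_{\psi'}),\qquad\mathcal I(\psi)=\mathbb E_\psi\big|\nabla_\psi\log\rho_\psi(S)\big|^2.$$
We call $\mathcal I$ the *added information*. By definition of $\rho_\psi$, the function $\widetilde Q$ of the exponentialized model satisfies
$$\widetilde Q(\psi'|\psi)-\widetilde Q(\psi|\psi)=Q(\psi'|\psi)-Q(\psi|\psi)-\int\mathcal K_{y,z}(\psi,\psi')\,\pi_\psi(dz).\tag{4.1}$$
Its EM algorithm is thus the initial one with an additional proximal penalty.

With $Z=\rho_{\psi'}/\rho_\psi$, we have $\mathcal K=\mathbb E_\psi[Z-1-\log Z]$. Fatou's lemma then gives
$$\mathcal I(\psi)\le\sum_{i=1}^m\liminf_{\delta\to0}2\delta^{-2}\mathcal K(\psi,\psi+\delta\mathbf e_i).\tag{4.2}$$
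We will bound $\mathcal K$ from above and $\mathcal I$ from below.

For $n$ independent individuals, the information of the initial model is typically of order $n$. Exponentializing each individual separately adds a quantity of the same order. We will see that one can do much better by treating the whole sample at once.

### 4.2. Upper and lower bounds on the added information

For an integer $p\ge1$, let $\Phi_p$ consist of the monomials of degrees $1,\dots,2p-1$ and of $-|\psi|^{2p}/2$. Its dimension is $\binom{m+2p-1}{m}$. The case $p=1$ is the Gaussian one.

**Theorem 4.1.** *Let $u\in C^{2p+8}$ and $\Lambda>0$ satisfy $\|D^ju\|_\infty\le\Lambda^{j/2}$ for $2p\le j\le2p+8$. Then $e^u$ has a representation with $\Psi=0$ and $\Phi=\Phi_p$ such that, for all $\psi,\psi'$,*
$$\mathcal K(\psi,\psi')\le C\big(\Lambda|\psi'-\psi|^2+\Lambda^p|\psi'-\psi|^{2p}\big),\qquad\mathcal I(\psi)\le C\Lambda,$$
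*where $C$ depends only on $m$ and $p$.*

*In particular, if $u$ is a sum of $n$ functions whose derivatives of these orders are bounded by $K\ge1$, then $\mathcal I\le C(Kn)^{1/p}$.*

**Theorem 4.2.** *Let $\Sigma\subset\mathbb R^m$ be an open segment. Let $\mathcal V$ be a space of real analytic functions on $\Sigma$ which contains the constants and has dimension at most $2p+1$. Let $u_n\in C^{2p}$ be such that $u_n/n$ converges in $C^{2p}_{\rm loc}(\Sigma)$ to a real analytic function $u_\infty\notin\mathcal V$.*

*Consider any representations of the functions $e^{u_n}$ in which $\Psi$ and the coordinates of $\Phi$, restricted to $\Sigma$, belong to $\mathcal V$. Then their added informations satisfy*
$$\liminf_{n\to\infty}\ n^{-1/p}\sup_{\psi\in\Sigma}\mathcal I_n(\psi)>0.$$

**Remark 4.3.** For $\Phi_p$, the space $\mathcal V$ is that of the polynomials of degree at most $2p$ on $\Sigma$. The order $n^{1/p}$ is therefore optimal for every analytic limit which is not such a polynomial, and not only in the worst case. When $m=1$, no other analytic family spanning a space of the same dimension does better, unless that space already contains $u_\infty$.

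**Remark 4.4.** At a regular fixed point $\psi_*$, the Jacobian of the EM map is $I-H_c^{-1}H_o$, where $H_o$ and $H_c$ are the Hessians of $-\ell$ and $-Q(\cdot|\psi_*)$ at $\psi_*$ [8]. By (4.1) and Theorem 4.1, the exponentialization leaves $H_o$ unchanged and adds $O(n^{1/p})$ to $H_c$. If the eigenvalues of both matrices are of order $n$, the Jacobian changes by $O(n^{1/p-1})$. Already for $p=2$, there is no bias and the local rate is that of the initial EM algorithm up to $O(n^{-1/2})$.

*Proof of Theorem 4.1.* Replacing $u$ by $u(\cdot/\sqrt\Lambda)$, we may assume that $\Lambda=1$.

**First step: A representation up to a bounded factor.** We use regularized Taylor polynomials, as in high-order optimization [19]:
$$q_a(\psi)=\sum_{j=0}^{2p-1}\frac1{j!}D^ju(a)[(\psi-a)^{\otimes j}]-2|\psi-a|^{2p}.$$
Each $q_a$ can be written $q_a(0)+\langle s(a),\Phi_p\rangle$. By Taylor's formula, $B(\psi,v):=u(\psi)-q_{\psi+v}(\psi)$ is equal to
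$$2|v|^{2p}+\frac1{(2p-1)!}\int_0^1\theta^{2p-1}D^{2p}u(\psi+\theta v)[v^{\otimes2p}]\,d\theta.$$
It follows that
$$|v|^{2p}\le B\le3|v|^{2p},\qquad|\partial_\psi^\alpha B|\le|v|^{2p}\quad(1\le|\alpha|\le8).$$

Set $b(\psi)=\int e^{-B(\psi,v)}dv$. These inequalities show that $b$ lies between two positive constants, and that its derivatives up to order $8$ are bounded. Hence $\|\log b\|_{C^8}\le C$. Moreover,
$$e^{u(\psi)}b(\psi)=\int e^{q_a(\psi)}\,da.$$
Thus $e^ub$ is represented by the image of $e^{q_a(0)}da$ under $a\mapsto s(a)$.

**Second step: Exact correction.** Apply Corollary 3.6 to $-\log b$ with $\sigma=1$. It gives a Gaussian representation of $1/b$ with $\mathbb E_\psi T^2\le C$. Gaussian exponents are linear combinations of the coordinates of $\Phi_p$, so the product rule gives a representation of $e^u$.

Under $\nu_\psi$, and up to an additive constant, the random polynomial $\langle S,\Phi_p\rangle$ is
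$$\psi'\longmapsto q_{\psi+V}(\psi')+\langle X,\psi'\rangle-T|\psi'|^2/2.$$
Here $V$ has density $e^{-B(\psi,v)}/b(\psi)\le Ce^{-|v|^{2p}}$. The vector $S$ is integrable, since $s(a)$ has polynomial growth and Lemma 2.2 applies to $(X,T)$.

**Third step: Bound on the divergence.** The function
$$\mathcal K(\psi,\psi')=u(\psi')-u(\psi)-\langle\mathbb E_\psi S,\Phi_p(\psi')-\Phi_p(\psi)\rangle$$
is nonnegative and vanishes at $\psi'=\psi$. Its gradient in $\psi'$ thus vanishes there too. Its Hessian in $\psi'$ is
$$\mathbb E_\psi\big[\nabla^2u(\psi')-\nabla^2q_{\psi+V}(\psi')+TI\big].$$
By Taylor's formula, the norm of this matrix is at most
$$C\,\mathbb E_\psi\big(1+|\psi'-\psi-V|^{2p-2}\big)\le C\big(1+|\psi'-\psi|^{2p-2}\big).$$
Integrating twice gives the bound on $\mathcal K$, and (4.2) gives the bound on $\mathcal I$. For the last assertion, take $\Lambda=(Kn)^{1/p}$. $\square$

*Proof of Theorem 4.2.* We identify $\Sigma$ with an interval by arc length.

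**First step: The osculating element is not a minorant.** By adding suitable polynomials, we may assume that $\dim\mathcal V=2p+1$, still with $u_\infty\notin\mathcal V$. The Wronskian of linearly independent analytic functions has isolated zeros. Choose as origin a point where neither the Wronskian of a basis of $\mathcal V$, nor that of this basis completed by $u_\infty$, vanishes.

The first condition says that the map $P\mapsto(P^{(j)}(0))_{0\le j\le2p}$ is an isomorphism from $\mathcal V$ onto $\mathbb R^{2p+1}$. Let $P_\infty\in\mathcal V$ have the same derivatives as $u_\infty$ at $0$ up to order $2p$. The second condition says that $(P_\infty-u_\infty)^{(2p+1)}(0)\ne0$. As $2p+1$ is odd, there is $\psi_+\in\Sigma$ with
$$P_\infty(\psi_+)>u_\infty(\psi_+).\tag{4.3}$$

**Second step: Consequence of a small information.** Suppose that $\iota_n:=1+\sup_\Sigma\mathcal I_n$ is $o(n^{1/p})$ along a subsequence. Set $\delta_n=(\iota_nn^{1/p})^{-1/4}$. Along this subsequence,
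$$\delta_n\to0,\qquad\delta_n^2\iota_n\to0,\qquad n\delta_n^{2p}\to\infty.$$

Let $Z(\psi)=\rho_\psi(S)/\rho_0(S)$. On $\Sigma$, we have $Z=\exp(P_S-u_n)$ for a random element $P_S$ of $\mathcal V$. By the Cauchy–Schwarz inequality and Tonelli's theorem, for $\psi>0$,
$$\mathbb E_0\big(\sqrt{Z(\psi)}-1\big)^2\le\psi\int_0^\psi\!\!\int\big(\partial_\xi\sqrt{\rho_\xi}\big)^2d\nu\,d\xi\le\frac{\psi^2\iota_n}4.$$
Hence $Z(j\delta_n)\to1$ in probability for $0\le j\le2p$. Also $\mathbb E_0Z(\psi_+)=1$, so $Z(\psi_+)\le2$ with probability at least $1/2$. For large $n$, there is therefore $P_n\in\mathcal V$ such that
$$|P_n(j\delta_n)-u_n(j\delta_n)|\le1\quad(0\le j\le2p),\qquad P_n(\psi_+)\le u_n(\psi_+)+1.\tag{4.4}$$

**Third step: Passage to the limit.** Let $\mathcal D_nP$ be the vector of the forward differences of $P$ at $0$, with step $\delta_n$ and orders $j=0,\dots,2p$, each divided by $\delta_n^j$. By (4.4),
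$$\mathcal D_n(P_n-u_n)/n=O\big(n^{-1}\delta_n^{-2p}\big)\to0.$$
Moreover, $\mathcal D_nu_n/n\to(u_\infty^{(j)}(0))_j$. On the finite-dimensional space $\mathcal V$, the maps $\mathcal D_n$ converge to the isomorphism of the first step. Hence $P_n/n\to P_\infty$. The last inequality of (4.4) then contradicts (4.3). $\square$

### 4.3. Optimal constant in the Gaussian case

For $p=1$, the maximization step is explicit, but the added information is of the same order as that of the sample. The constant then matters. In view of (2.3), we look for the smallest possible mean precision.

**Theorem 4.5.** *Let $u\in C^{10}$. Assume that*
$$L:=\inf\{c\ge0:\ \nabla^2u\succeq-cI\text{ on }\mathbb R^m\}$$
*is finite, and let $\Lambda>0$ satisfy $\|D^ju\|_\infty\le\Lambda^{j/2}$ for $4\le j\le10$. There is a constant $C_m$, depending only on $m$, for which the following holds.*

- *Every Gaussian representation of $e^u$ satisfies $\sup_\psi\mathbb E_\psi T\ge L$.*
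- *For every $\tau\ge L+C_m\Lambda$, there is a Gaussian representation of $e^u$ with $T\ge\Lambda$ and, for all $\psi$,*
$$\mathbb E_\psi T=\tau,\qquad\operatorname{Var}_\psi T\le C_m\Lambda^2.$$

**Remark 4.6.** For a sum of $n$ terms with bounded derivatives, $L$ is typically of order $n$, while one can take $\Lambda=O(\sqrt n)$. The optimal mean precision is then $L(1+O(n^{-1/2}))$.

**Remark 4.7.** Suppose that $u$ is an observed log-likelihood. By (2.3), gradient ascent with constant step $1/\tau$ is then exactly the EM algorithm of a curved exponential family. The step $1/L$ is that of the quadratic lower bound algorithm [4]. Meng [17] asked whether such surrogate algorithms are EM algorithms. For this one, the answer is positive after a relative change of the step of order $n^{-1/2}$.

The proof follows the plan used for Theorem 4.1, with a mixture adapted to the Hessian of $u$. It is given in Appendix A.

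## 5. APPLICATION TO THE SAEM ALGORITHM

### 5.1. An algorithm without bias

We fix $y$ with $0<g(y,\cdot)<\infty$ and omit it from the notation. Let $\nu(z,\cdot)$ be a Gaussian representation of $f(z,\cdot)$, measurable in $z$. The measure $\int\nu(z,\cdot)\mu(dz)$ represents $g$, and $\mathbb E_\psi$ now refers to this representation. We assume:

**(H)** There is $t_0>0$ such that $T\ge t_0$, and $\psi\mapsto g(\psi)\,\mathbb E_\psi T^2$ is locally bounded.

Start from $\psi_0$, $\bar T_0\ge t_0$ and $\bar X_0=\bar T_0\psi_0$. The SAEM algorithm of the exponentialized model reads:

- *Simulation.* Draw $z_k\sim\pi_{\psi_{k-1}}$, then $(X_k,T_k)\sim\nu_{\psi_{k-1}}(z_k,\cdot)$.
- *Approximation.* Set $(\bar X_k,\bar T_k)=(1-\gamma_k)(\bar X_{k-1},\bar T_{k-1})+\gamma_k(X_k,T_k)$.
- *Maximization.* Set $\psi_k=\bar X_k/\bar T_k$.

Note that $z_k$ is drawn from the conditional law of the initial model.

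**Theorem 5.1.** *Assume (S) and (H).*

- *Almost surely on the event that $(\psi_k)$ is bounded, $\ell(\psi_k)$ converges and $\nabla\ell(\psi_k)\to0$. If the critical points of $\ell$ are isolated, then $\psi_k$ converges to one of them on this event.*
- *This event has probability one if the superlevel sets of $\ell$ are compact and if $\nabla^2\ell$ and $\mathbb E_\psi T^2$ are bounded.*
- *Let $\gamma_k=\log(k+1)/k$, and let $\psi_*$ be a local maximum of $\ell$ with negative definite Hessian. Almost surely on $\{\psi_k\to\psi_*\}$, we have $|\psi_k-\psi_*|=o(k^{-\beta})$ for every $\beta<1/2$.*

**Remark 5.2.** The boundedness condition plays the role of the compactness hypothesis (A) of [6]. Here $\ell$ is the log-likelihood of the initial model, and no variance has to be sent to zero.

*Proof.* We use the theorem of Robbins and Siegmund [23]. Let $Y_k,a_k,b_k,c_k$ be nonnegative and adapted, with
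$$\mathbb E[Y_{k+1}|\mathcal F_k]\le(1+a_k)Y_k+b_k-c_k.$$
Then, almost surely on $\{\sum(a_k+b_k)<\infty\}$, the sequence $Y_k$ converges and $\sum c_k<\infty$.

**First step: A drift inequality.** By Lemma 2.2, $\ell$ is of class $C^3$, and $\mathbb E_\psi T^2$ and $\mathbb E_\psi|U|^2$ are locally bounded. Let $(\mathcal F_k)$ be the natural filtration and $U_k=X_k-T_k\psi_{k-1}$. Then $\mathbb E[U_k|\mathcal F_{k-1}]=\nabla\ell(\psi_{k-1})$. Since $\bar T_k\ge t_0$,
$$\psi_k=\psi_{k-1}+\gamma_k\frac{U_k}{\bar T_k},\qquad\Big|\frac1{\bar T_k}-\frac1{\bar T_{k-1}}\Big|\le\frac{\gamma_kT_k}{t_0^2}.$$
For $V\in C^2$ with bounded Hessian, Taylor's formula gives
$$\mathbb E[V(\psi_k)|\mathcal F_{k-1}]\le V+\frac{\gamma_k}{\bar T_{k-1}}\langle\nabla V,\nabla\ell\rangle+C\gamma_k^2\Big(|\nabla V|\sqrt{\mathbb E_\psi|U|^2\,\mathbb E_\psi T^2}+\mathbb E_\psi|U|^2\Big),\tag{5.1}$$
where the right-hand side is evaluated at $\psi=\psi_{k-1}$.

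**Second step: Convergence.** Let $\zeta$ be the first exit time from a ball of integer radius. We stop all processes at $\zeta$ and draw our conclusions on $\{\zeta=\infty\}$. Before $\zeta$, the last term of (5.1) is $O(\gamma_k^2)$.

The martingale $N_k=\sum_{i\le k\wedge\zeta}\gamma_i(T_i-\mathbb E[T_i|\mathcal F_{i-1}])$ is bounded in $L^2$, so it converges. For $k\le\zeta$,
$$\bar T_k-N_k=(1-\gamma_k)(\bar T_{k-1}-N_{k-1})+\gamma_k\big(\mathbb E[T_k|\mathcal F_{k-1}]-N_{k-1}\big).$$
Hence $(\bar T_k)$ is bounded.

Take $V\ge0$ of class $C^2$, compactly supported, and equal to a constant minus $\ell$ near the ball. By (5.1), $\ell(\psi_k)$ converges and
$$\sum_k\gamma_k|\nabla\ell(\psi_{k-1})|^2/\bar T_{k-1}<\infty.\tag{5.2}$$
Next take $V\ge0$ of class $C^2$, compactly supported, and equal to $|\nabla\ell|^2$ near the ball. On the ball, $\langle\nabla V,\nabla\ell\rangle\le C|\nabla\ell|^2$. By (5.1) and (5.2), $|\nabla\ell(\psi_k)|^2$ converges. Its limit is zero by (5.2), since $(\bar T_k)$ is bounded and $\sum\gamma_k=\infty$.

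Finally, $\sum_{k\le\zeta}\gamma_k^2|U_k|^2$ has finite expectation, so $\psi_k-\psi_{k-1}\to0$. The limit set of $(\psi_k)$ is thus a connected set of critical points. Letting the radius tend to infinity proves the first point.

**Third step: Stability.** Take $V=\max\ell-\ell$. This function is nonnegative with bounded Hessian, so $|\nabla V|^2\le CV$. By (2.2), $\mathbb E_\psi|U|^2\le C(1+V)$. The last term of (5.1) is then at most $C\gamma_k^2(1+V)$ on all of $\mathbb R^m$. Hence $V(\psi_k)$ converges, and $(\psi_k)$ is bounded.

**Fourth step: Rate.** On a ball around $\psi_*$, we have $\langle\psi-\psi_*,\nabla\ell(\psi)\rangle\le-c|\psi-\psi_*|^2$ for some $c>0$. Fix $\beta\in(0,1/2)$ and integers $K$ and $k_0$. Stop at the first $k\ge k_0$ for which $\psi_k$ is outside this ball or $\bar T_k>K$.

Set $Y_k=k^{2\beta}|\psi_k-\psi_*|^2$. Since $k\gamma_k\to\infty$, for $k_0$ large enough and up to the stopping time, (5.1) gives
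$$\mathbb E[Y_k|\mathcal F_{k-1}]\le(1-c\gamma_k/K)Y_{k-1}+Ck^{2\beta}\gamma_k^2.$$
The last term is summable. If the process is never stopped, then $Y_k$ converges and $\sum\gamma_kY_{k-1}<\infty$, so $Y_k\to0$. As $K$ and $k_0$ vary, these events cover $\{\psi_k\to\psi_*\}$ up to a null set. $\square$

### 5.2. Verification of the hypothesis and application to a growth model

We now show that (H) follows from a purely local regularity condition. Suppose that $f(z,\cdot)$ is positive and of class $C^6$, and set
$$G_i(z)=1+\max_{1\le j\le6}\ \sup_{|\psi|\le i+2}\|D^j_\psi\log f(z,\psi)\|.$$

**(R)** For all $i\ge0$, $\ K_i^2:=\int G_i(z)^2\sup_{|\psi|\le i+2}f(z,\psi)\,\mu(dz)<\infty$.

**Proposition 5.3.** *Under (R), there is a diffeomorphism $\varphi$ such that $f(z,\varphi(\cdot))$ has, for almost every $z$, a Gaussian representation for which (H) holds. It is simulated with the Poisson process of Proposition 3.4.*

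*Proof.* In Lemma 3.3, choose the $R_i$ such that $\sum_i\varepsilon_iK_i<\infty$. Let $u=\log f(z,\varphi(\cdot))$. By the chain rule, its derivatives of orders $1,\dots,6$ are bounded on $\mathbb R^m$ by $G=C\sum_i\varepsilon_iG_i(z)$, and we may take $G\ge1$.

For each $l$, the norm of $G_i$ in $L^2(\sup_{|\psi|\le l+2}f\cdot\mu)$ is at most $K_{\max(i,l)}$. Hence $G$ belongs to each of these spaces. In particular, it is finite almost everywhere.

Take $\sigma=1$ and $u_1(\xi)=u(\xi)-u(0)+G|\xi|^2/2$. Then
$$A^3u_1\ge G\big(|\xi|^2/2-|\xi|-C\big)\ge-C'G.$$
Apply Proposition 3.4 to $u_1$ with $r=3$ and $M=C'G$. Multiplying the measure by $e^{u(0)}$ and adding $G$ to $T$ gives a representation of $e^u$ with $T\ge1$. By (3.2),
$$\mathbb E_\xi[T^2|z]\le CG^2(1+|\xi|^2)^2.$$
Integrating against $f(z,\varphi(\xi))\mu(dz)$ gives (H). $\square$

Consider the heteroscedastic growth model on which the bias was exhibited in [6]:
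$$y_{ij}=\frac{\phi_i}{1+\exp\big(-(x_j-\beta_1)/\beta_2\big)}\,(1+\epsilon_{ij}).$$
The random effects $\phi_i$ and the errors $\epsilon_{ij}$ are independent and Gaussian, with known variances. Take $\psi=(\mathbb E\phi_1,\beta_1,\log\beta_2)$, and suppose that no $y_{ij}$ is zero, which holds almost surely.

On bounded sets of parameters, the derivatives of $\log f$ are bounded by $C\sum_i(\phi_i^2+\phi_i^{-2})$, while
$$f\le C\exp\Big(-c\sum_i(\phi_i^2+\phi_i^{-2})\Big).$$
Hence (R) holds. After the change of parameter, every limit point of a bounded run of our algorithm is almost surely a critical point of the true likelihood.

The same conclusion holds for the logistic model with a random inflection point studied in [2], once its parameters are mapped smoothly onto $\mathbb R^m$. There, the derivatives of $\log f$ grow polynomially in $z$ and $f$ has Gaussian tails, locally uniformly in the parameter.

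## 6. CONCLUSION

We have proved that, once latent variables may be added, the curved exponential form restricts only the support of a continuous model. The bias identified in [6] comes from fixing the artificial variance. It disappears when the variance is made latent and the resulting smoothing is inverted. The remaining compromise is between speed and the size of the sufficient statistic: exponents of degree $2p$ add a proportion of order $n^{1/p-1}$ of the information of the sample, and this order cannot be improved.

Some practical questions are not addressed here. The optimal constructions of Section 4 involve the $m$-dimensional integral $b$, and we have not tracked how their constants depend on $m$. For $p\ge2$, the maximization step requires maximizing a polynomial. Theorem 5.1 covers only the Gaussian case with exact simulation of $z$, and we have made no numerical comparison with stochastic gradient methods.

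## APPENDIX A. PROOF OF THEOREM 4.5

### A.1. First step: Lower bound

Let $h=e^u$. The Cauchy–Schwarz and Jensen inequalities give
$$h(\psi+v)h(\psi-v)\ge h(\psi)^2\big(\mathbb E_\psi e^{-T|v|^2/2}\big)^2\ge h(\psi)^2e^{-|v|^2\mathbb E_\psi T}.$$
Letting $v\to0$, we obtain $\nabla^2u(\psi)\succeq-(\mathbb E_\psi T)I$ whenever this mean is finite. This proves the first point.

### A.2. Second step: Slow variation of the Hessian

By scaling, we may assume that $\Lambda=1$. Fix $t_0\ge L+1$ and set
$$\phi=u+t_0|\cdot|^2/2,\qquad H=\nabla^2\phi\succeq I,\qquad F_v(\psi)=\langle v,H(\psi)v\rangle.$$
The function $F_v$ is nonnegative and its Hessian has norm at most $|v|^2$. Hence, for all $\delta\in\mathbb R^m$,
$$0\le F_v+\langle\nabla F_v,\delta\rangle+|v|^2|\delta|^2/2.$$
Minimizing in $\delta$ gives Glaeser's inequality [11], $|\nabla F_v|^2\le2|v|^2F_v$.

The derivatives of $F_v$ of orders $2,\dots,8$ are bounded by $|v|^2$, and $|v|^2\le F_v$. Therefore
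$$|\partial^\alpha F_v|\le\sqrt2\,F_v\qquad(1\le|\alpha|\le8).\tag{A.1}$$
Glaeser's inequality also shows that $\sqrt{F_v}$ is $|v|$-Lipschitz. It follows that
$$H(\psi')\preceq(1+|\psi'-\psi|)^2H(\psi)\qquad\text{for all }\psi,\psi'.\tag{A.2}$$

### A.3. Third step: A mixture of tangent planes

Define
$$B(\psi,v)=\phi(\psi)-\phi(\psi+v)+\langle\nabla\phi(\psi+v),v\rangle=\int_0^1\theta F_v(\psi+\theta v)\,d\theta,$$
$$b(\psi)=\int e^{-B(\psi,v)}\sqrt{\det H(\psi+v)}\,dv.$$
The change of variable $a=\psi+v$ gives
$$e^{u(\psi)}b(\psi)=\int e_\psi\big(\nabla\phi(a),t_0\big)\,e^{\phi(a)-\langle\nabla\phi(a),a\rangle}\sqrt{\det H(a)}\,da.\tag{A.3}$$
We now bound $\|\log b\|_{C^8}$ by a constant depending only on $m$.

Fix $\psi$ and set $\eta=H(\psi)^{1/2}v$, so that $|v|\le|\eta|$. By (A.2),
$$\max\Big(|v|^2,\frac{|\eta|^2}{(1+|v|)^2}\Big)\le2B\le(1+|\eta|)^2|\eta|^2.$$
In particular, $|\eta|\le\sqrt{2B}\,(1+\sqrt{2B})\le1+3B$. Again by (A.2),
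$$(1+|\eta|)^{-m}\le\sqrt{\frac{\det H(\psi+v)}{\det H(\psi)}}\le(1+|\eta|)^m.$$
Integrating in $\eta$, we obtain the lower bound
$$b(\psi)\ge\int e^{-(1+|\eta|)^2|\eta|^2/2}(1+|\eta|)^{-m}\,d\eta>0.$$

For the upper bounds, we differentiate in $\psi$ with $v$ fixed. By (A.1), $|\partial^\alpha_\psi B|\le\sqrt2B$ for $1\le|\alpha|\le8$. The derivatives of $\log\det H$ of these orders are linear combinations of traces of products of matrices $H^{-1/2}(\partial^\beta H)H^{-1/2}$, with $1\le|\beta|\le8$. By (A.1), each of these matrices has norm at most $\sqrt2$.

For $|\alpha|\le8$, the derivative $\partial^\alpha_\psi$ of the integrand defining $b$ is thus bounded by
$$C(1+B)^8e^{-B}\sqrt{\det H(\psi+v)}\le Ce^{-B/2}\sqrt{\det H(\psi+v)}.$$
Locally uniformly in $\psi$, this is dominated by a multiple of $e^{-|v|^2/4}(1+|v|)^m$. We may therefore differentiate under the integral, and
$$|\partial^\alpha b(\psi)|\le C\int e^{-(|\eta|-1)/6}(1+|\eta|)^m\,d\eta\qquad(|\alpha|\le8).$$
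Together with the lower bound, this gives $\|\log b\|_{C^8}\le C$, with $C$ depending only on $m$.

### A.4. Fourth step: Exact correction

Apply Corollary 3.6 to $-\log b$, with $\sigma=1$ and a constant $M$ depending only on $m$. It represents $1/b$ with a precision of mean $2M$ and variance at most $2M$.

By (A.3), $e^ub$ has a Gaussian representation with constant precision $t_0$. The product rule then gives a representation of $e^u$ such that
$$T\ge t_0,\qquad\mathbb E_\psi T=t_0+2M,\qquad\operatorname{Var}_\psi T\le2M.$$
The constant $M$ does not depend on $t_0$. We conclude by taking $C_m=2M+1$ and $t_0=\tau-2M$. $\square$

## REFERENCES

[1] C. Andrieu, N. Chopin, E. Fincato and M. Gerber, Gradient-free optimization via integration. Preprint arXiv:2408.00888 (2024).

[2] C. Baey, M. Delattre, E. Kuhn, J.-B. Leger and S. Lemler, Efficient preconditioned stochastic gradient descent for estimation in latent variable models. arXiv:2306.12841 (2023).

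[3] A. Beskos, O. Papaspiliopoulos, G.O. Roberts and P. Fearnhead, Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. Roy. Stat. Soc. Ser. B* **68** (2006) 333–382.

[4] D. Böhning and B.G. Lindsay, Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Stat. Math.* **40** (1988) 641–663.

[5] O. Cappé and E. Moulines, On-line expectation-maximization algorithm for latent data models. *J. Roy. Stat. Soc. Ser. B* **71** (2009) 593–613.

[6] V. Debavelaere and S. Allassonnière, On the curved exponential family in the Stochastic Approximation Expectation Maximization algorithm. *ESAIM: Probab. Stat.* **25** (2021) 408–432.

[7] B. Delyon, M. Lavielle and E. Moulines, Convergence of a stochastic approximation version of the EM algorithm. *Ann. Stat.* **27** (1999) 94–128.

[8] A.P. Dempster, N.M. Laird and D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Stat. Soc. Ser. B* **39** (1977) 1–38.

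[9] C. Donner and M. Opper, Efficient Bayesian inference of sigmoidal Gaussian Cox processes. arXiv:1808.00831 (2018).

[10] T. Galy-Fajou, F. Wenzel and M. Opper, Automated augmented conjugate inference for non-conjugate Gaussian process models. *AISTATS* (2020), arXiv:2002.11451.

[11] G. Glaeser, Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** (1963) 203–210.

[12] E.L. Ionides, A. Bhadra, Y. Atchadé and A. King, Iterated filtering. *Ann. Stat.* **39** (2011) 1776–1802.

[13] M.S. Keane and G.L. O'Brien, A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** (1994) 213–219.

[14] E. Kuhn and M. Lavielle, Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM: Probab. Stat.* **8** (2004) 115–131.

[15] E. Kuhn and M. Lavielle, Maximum likelihood estimation in nonlinear mixed effects models. *Comput. Stat. Data Anal.* **49** (2005) 1020–1038.

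[16] E. Kuhn, C. Matias and T. Rebafka, Properties of the stochastic approximation EM algorithm with mini-batch sampling. *Stat. Comput.* **30** (2020) 1725–1739.

[17] X.-L. Meng, Discussion of "Optimization transfer using surrogate objective functions". *J. Comput. Graph. Stat.* **9** (2000) 35–43.

[18] Ş. Nacu and Y. Peres, Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** (2005) 93–115.

[19] Y. Nesterov, Implementable tensor methods in unconstrained convex optimization. *Math. Program.* **186** (2021) 157–183.

[20] N.N. Nguyen and X. Nguyen, Identifiability of infinite location-scale Gaussian mixtures. Preprint arXiv:2611.29836 (2026).

[21] N.G. Polson and J.G. Scott, Data augmentation for non-Gaussian regression models using variance-mean mixtures. *Biometrika* **100** (2013) 459–471.

[22] N.G. Polson, J.G. Scott and J. Windle, Bayesian inference for logistic models using Pólya–Gamma latent variables. *J. Am. Stat. Assoc.* **108** (2013) 1339–1349.

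[23] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*. Academic Press (1971) 233–257.

[24] L.A. Stefanski and R.J. Carroll, Deconvoluting kernel density estimators. *Statistics* **21** (1990) 169–184.

[25] M. Vono, N. Dobigeon and P. Chainais, Asymptotically exact data augmentation: models, properties and algorithms. *J. Comput. Graph. Stat.* **30** (2021) 335–348.
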